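# Cutting planes and the oracle complexity of smooth convex minimization in an unknown metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a cutting algorithm for minimizing a convex function over a convex compact subset of a ball of radius $R$. The function is smooth with respect to a positive semidefinite matrix $H$ which the algorithm does not know. Accuracy $\varepsilon$ is certified after $O(N^*)$ evaluations of the function and its gradient, where $N^*$ is the least positive integer $m$ with $\sum_i\ln_+(\lambda_i(H)R^2/(\varepsilon m^2))\le m$. On the ball this order is optimal among deterministic methods for every $H$. We then consider problems in which no metric is given. Let $K\ge1$ bound the infimum of $L\,\mathrm{diam}^2/\varepsilon$ over all Euclidean norms, $L$ being the Lipschitz constant of the gradient. For the worst feasible set in $\mathbb R^n$, the deterministic complexity has order $\min\{K,(nK)^{1/3}\}$ if $K\le n^2$, and $n\ln(eK/n^2)$ otherwise. The bounds match up to absolute constants, except when $K$ is within logarithmic factors of $\sqrt n$, where their ratio is $O(\ln^{1/3}n)$.

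## 1. Introduction

The cost of solving a convex programming problem depends strongly on the scaling of its variables, and a good scaling is seldom known beforehand. The classical cutting methods [1, 2] need no scaling. Neither does the algorithm of Zabotin and Kazaeva [3], which approximates epigraphs of penalized auxiliary functions by polyhedra and builds each cut on a segment ending at the current approximation. Its convergence is proved by compactness, without a rate. We ask what rate is possible for a smooth objective, such as a function with a quadratic exterior penalty, when the metric in which it is smooth is unknown.

In a given Euclidean norm, the fast gradient method [4] needs $O(\sqrt{LR^2/\varepsilon})$ evaluations, which is optimal in high dimension [5]. Obozov and Gasnikov [6] recently found the order $1+n\ln(1+\sqrt{LR^2/\varepsilon}/n)$ for all dimensions, including randomized methods. This is the case $H=LI$ of our setting. Faster rates for a decaying spectrum are classical for quadratic functions [7]. The extensions and quasi-Newton estimates known to us [8, 9] assume a Lipschitz Hessian for general convex functions. With no norm given, the Frank–Wolfe method needs $O(K)$ evaluations [10]. Known lower bounds close to this order either restrict access to the feasible set to linear minimization [10] or concern a non-Euclidean norm [11]. The affine-invariant method of [12] takes its norm from the feasible set alone.

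Theorems 1 and 2 determine the deterministic complexity on the ball for every spectrum. The upper bound needs neither second derivatives nor knowledge of $H$. Theorem 3 treats an unknown metric and arbitrary feasible sets. In the worst case, no deterministic method improves the Frank–Wolfe rate $1/N$ until $N$ is about $\sqrt n$, even on quadratic functions. From there to $N=n$ the rate is $n/N^3$.

The algorithm regularizes the method of inscribed ellipsoids [13], whose volume argument we adapt. Related regularized determinants occur in [6, 14, 15]. From [6] we take the function $\chi$, the form of the step size, and the smoothed nested cubes of Section 4. The method of [6] uses a gradient step, which requires the metric. We avoid that step by controlling increments of the gradient (Lemma 3). The other main new tool is the family of feasible sets in Lemma 4.

## 2. Problem setting

Consider the problem
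$$f^*=\min\{f(x):x\in D\},$$
where $D\subset\mathbb R^n$ is a known nonempty convex compact set. For a matrix $H\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, let $\mathcal F(H)$ be the class of differentiable convex functions on $\mathbb R^n$ such that
$$B_f(y,x):=f(y)-f(x)-\langle f'(x),y-x\rangle\le\tfrac12\langle H(y-x),y-x\rangle\quad\forall x,y.$$
A *call* at any $x\in\mathbb R^n$ returns $f(x)$ and $f'(x)$. An *$\varepsilon$-solution* is a point $x\in D$ with $f(x)-f^*\le\varepsilon$. All methods are deterministic, auxiliary problems are solved exactly, and only calls are counted. Put $\ln_+s=\ln\max\{1,s\}$ and
$$N^*(H,R,\varepsilon)=\min\Big\{m\in\{1,2,\dots\}:\ \sum_i\ln_+\frac{\lambda_iR^2}{\varepsilon m^2}\le m\Big\}.$$

We write $|\cdot|$ for the standard norm, $\mathbb B$ for its unit ball, $\|\cdot\|$ for the operator norm, and $|a|_S=\langle Sa,a\rangle^{1/2}$. The letters $c,C$ denote positive absolute constants, which may vary. The ellipsoid $E(u,S)=u+S^{1/2}\mathbb B$ lies in the half-space $\langle a,\cdot\rangle\le b$ if and only if $|a|_S$ is at most the *slack* $b-\langle a,u\rangle$.

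Two standard facts are needed. First, if $f\in\mathcal F(H)$ and $w=f'(y)-f'(x)$, then
$$ww^T\preceq 2B_f(y,x)H. \tag{1}$$
Indeed, $0\le B_f(y+su,x)\le B_f(y,x)+s\langle w,u\rangle+s^2\langle Hu,u\rangle/2$ for all $s$ and $u$.

Second [16], for a convex compact set $\Pi$ and a matrix $\Omega\succ0$, the function
$$x\mapsto\max_{\pi\in\Pi}\{\langle\pi,G^Tx+b\rangle-\tfrac12\langle\Omega\pi,\pi\rangle\} \tag{2}$$
belongs to $\mathcal F(G\Omega^{-1}G^T)$. Its gradient is $G\pi(x)$, where $\pi(x)$ is the unique maximizer.

## 3. The cutting algorithm and discussion

Let $D\subset R\mathbb B$. Fix $\varepsilon>0$ and a positive integer $m$. Put
$$A=m\varepsilon,\qquad\beta=m/R^2,\qquad\chi(h)=A/h-\ln h.$$
For a matrix $S\succ0$ of order $n+1$, denote by $S^x$ its leading $n\times n$ block and by $S^t$ its last diagonal entry.

Linearize $f$ at any point of $D$, and let $y_0$ minimize this linearization over $D$. Put $F_0=f(y_0)$, $g_0=f'(y_0)$, $\ell_0(x)=F_0+\langle g_0,x-y_0\rangle$ and
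$$M_0=\{(x,t)\in\mathbb R^{n+1}:\ t\le F_0,\ \ell_0(x)\le(t+F_0)/2\}.$$
Set $k=0$.

1. Find a solution $(\bar x_k,\gamma_k)$ of the problem
$$\min\{\gamma:\ x\in D,\ \ell_j(x)\le\gamma,\ 0\le j\le k\}.$$
If $F_k-\gamma_k\le\varepsilon$, stop and return $y_k$.

2. Call a pair $(u,S)$ with $u=(z,t)$ *admissible* if $z\in D$, $S\succ0$ and $E(u,S)\subset M_k$. Over all admissible pairs minimize the auxiliary function
$$\Phi_k(u,S)=\beta(|z|^2+\operatorname{tr}S^x)-\ln\det S+\chi(F_k-t).$$
Denote the minimum by $\Phi_k^*$ and the optimal center by $u_k=(z_k,t_k)$.

3. Put $h_k=F_k-t_k$ and $\theta_k=h_k/(3(h_k+A))$. Make a call at $x_{k+1}=y_k+\theta_k(z_k-y_k)$, obtaining the gradient $g_{k+1}$ and the linearization $\ell_{k+1}$. Compute
$$d_k=F_k-f(x_{k+1}),\qquad B_k=F_k-\ell_{k+1}(y_k),\qquad v_k=\ell_{k+1}(z_k)-(t_k+F_k)/2.$$

4. If $d_k\ge B_k/3$, the step is *accepted* and $y_{k+1}=x_{k+1}$. Otherwise it is *rejected* and $y_{k+1}=y_k$. Put $F_{k+1}=f(y_{k+1})$.

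5. Obtain $M_{k+1}$ from $M_k$ by adding the inequality $t\le F_{k+1}$ and, if $v_k\ge0$, the cut
$$\langle g_{k+1},x-z_k\rangle-(t-t_k)/2\le0. \tag{3}$$
Replace $k$ by $k+1$ and return to step 1.

Since $\gamma_k\le f^*$, the returned point is an $\varepsilon$-solution. For polyhedral $D$, step 1 is a linear program. The problem of step 2 is convex in the variables $(u,S^{1/2})$. Since $B_k=B_f(y_k,x_{k+1})\ge0$, the values $F_k$ do not increase.

Evaluating $\ell_{k+1}$ at $x_{k+1}$ gives $v_k=h_k/2+((1-\theta_k)B_k-d_k)/\theta_k$. As $\theta_k\le1/3$, we obtain
$$v_k\ge h_k/2+AB_k/h_k\ge\sqrt{2AB_k}\quad\text{if the step is rejected}, \tag{4}$$
$$F_k-F_{k+1}=d_k>\frac{h_k^2}{6(h_k+A)}=\frac1{6|\chi'(h_k)|}\quad\text{if }v_k<0. \tag{5}$$

In Lemmas 1–3 we assume that $f\in\mathcal F(H)$ and that the stopping test fails for $k=0,\dots,N$. Put $\Gamma=4\lambda_1R^2$ and $\Delta_k=F_k-\gamma_N$.

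**Lemma 1.** *We have $\varepsilon<\Delta_N\le\dots\le\Delta_0\le\Gamma$. At the point $(\bar x_N,\gamma_N)$, the initial cut has slack at least $\Delta_0/2$, and each cut (3) with $k<N$ has slack at least $v_k+\Delta_k/2$. The problem of step 2 is solvable for $k\le N$, and every admissible pair satisfies*
$$0<F_0-t\le2\Gamma,\qquad S^t\le4\Gamma^2,\qquad|g_0|_{S^x}\le\Gamma. \tag{6}$$

**Proof.** On $D$, the function $f$ exceeds its linearization at any point of $D$ by at most $\Gamma/2$. Hence $F_0\le f^*+\Gamma/2$ and $\ell_0\ge F_0-\Gamma$ on $D$. This gives $\Delta_0\le\Gamma$. The slack estimates follow from $\ell_j(\bar x_N)\le\gamma_N$. In particular $(\bar x_N,\gamma_N)\in\operatorname{int}M_N$, so admissible pairs exist.

Take an admissible pair and put $h=F_0-t$. The two inequalities of $M_0$ give $\sqrt{S^t}\le h$ and $|(g_0,-1/2)|_S\le\Gamma-h/2$. With the triangle inequality these imply (6).

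By (6) and $\det S\le S^t\det S^x$, on a sublevel set of $\Phi_k$ the pair $(u,S)$ is bounded, while $\det S$ and $F_k-t$ are bounded away from zero. So the minimum is attained. ∎

**Lemma 2.** *For $k<N$ we have $\Phi_{k+1}^*\ge\Phi_k^*+1/24$.*

**Proof.** Let $(u,S)$ and $(u',S')$ be the optimal pairs at iterations $k$ and $k+1$. The second pair is admissible at iteration $k$, so
$$\delta:=\Phi_k(u',S')-\Phi_k^*\ge0.$$
Since $\chi$ decreases, $\Phi_{k+1}^*-\Phi_k^*\ge\delta$.

*Case $v_k\ge0$.* The point $u$ lies on the boundary of (3), so $p=u'-u$ satisfies $\langle S'^{-1}p,p\rangle\ge1$. Write $S'=YY^T$ and $S=Y\Lambda^2Y^T$ with a positive diagonal matrix $\Lambda$, and let $\mu$ be its largest entry. Put
$$\bar u=\frac{u+u'}2,\qquad S_1=Y\Big(\frac{I+\Lambda}2\Big)^2Y^T,\qquad S_2=Y\Lambda Y^T+\frac{pp^T}4.$$
An inequality of $M_k$ with normal $a$ has slacks $s\ge|\Lambda Y^Ta|$ at $u$ and $s'\ge|Y^Ta|$ at $u'$. Therefore
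$$|a|_{S_1}\le\frac{s+s'}2,\qquad|a|_{S_2}^2\le ss'+\frac{(s-s')^2}4=\Big(\frac{s+s'}2\Big)^2.$$
Thus both pairs $(\bar u,S_i)$ are admissible at iteration $k$.

For each of them, the terms $|z|^2+\operatorname{tr}S^x$ and $\chi(F_k-t)$ are at most the averages of their values at $(u,S)$ and $(u',S')$. This follows from $\Lambda\preceq((I+\Lambda)/2)^2\preceq(I+\Lambda^2)/2$, the parallelogram identity and the convexity of $\chi$. Moreover,
$$\frac{\det S_1}{\sqrt{\det S\det S'}}\ge\frac{(1+\mu)^2}{4\mu},\qquad\frac{\det S_2}{\sqrt{\det S\det S'}}\ge1+\frac1{4\mu}.$$
The first bound is at least $9/8$ if $\mu\ge2$, and the second is at least $9/8$ if $\mu\le2$. Hence $\Phi_k^*\le\Phi_k^*+\delta/2-\ln(9/8)$, which gives $\delta>1/24$.

*Case $v_k<0$.* Put $h=h_k$ and $h'=F_k-t_{k+1}$. The function $\Phi_k-\chi(F_k-t)$ is convex in $(u,S^{1/2})$. The optimality condition for $(u,S)$ therefore gives
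$$\delta\ge\chi(h')-\chi(h)-\chi'(h)(h'-h).$$
If $h'\ge2h$, the right side is at least $1-\ln2>1/24$. If $h'<2h$, then $|\chi'(h')|\ge|\chi'(h)|/4$, and by (5)
$$\Phi_{k+1}^*-\Phi_k^*\ge\chi(h'-d_k)-\chi(h')\ge d_k|\chi'(h')|\ge1/24.\qquad∎$$

**Lemma 3.** *If $m\ge N^*(H,R,\varepsilon)$, then $\Phi_N^*-\Phi_0^*\le27m+15\sqrt{mN}$.*

**Proof.** Put $J=\ln_+(|g_0|^2/(\beta\Gamma^2))$. Take an admissible pair and an orthonormal basis of $\mathbb R^n$ whose first vector is parallel to $g_0$. Let $\xi_i$ be the diagonal entries of $\beta S^x$ in this basis. By Hadamard's inequality,
$$\beta\operatorname{tr}S^x-\ln\det S^x\ge n\ln\beta+\sum_i(\xi_i-\ln\xi_i).$$
Each summand is at least $1$, and by (6) the first is at least $J$. Using (6) again, we get
$$\Phi_0^*\ge n\ln\beta+n-1+J-3\ln(2\Gamma). \tag{7}$$

We now construct a large ellipsoid in $M_N$. Let $\Sigma_0$ have the eigenvectors of $H$ and the eigenvalues $\min\{1/\beta,A/\lambda_i\}$. By the choice of $m$,
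$$-\ln\det\Sigma_0\le n\ln\beta+m.$$
Put $p_k=f'(y_k)$. From (1) and $\Sigma_0^{1/2}H\Sigma_0^{1/2}\preceq AI$ we have
$$|g_{k+1}-p_k|_{\Sigma_0}\le\sqrt{2AB_k}. \tag{8}$$
Hence, for accepted and rejected steps alike,
$$|p_{k+1}-p_k|_{\Sigma_0}\le\sqrt{6A(\Delta_k-\Delta_{k+1})}. \tag{9}$$

Start with $\Sigma=\Sigma_0$ and process $k=0,\dots,N$ in turn. If $s=|p_k|_\Sigma$ exceeds $\rho=\Delta_k/3$, replace $\Sigma$ by
$$\Sigma-(1-\rho^2/s^2)\,\Sigma p_kp_k^T\Sigma/s^2.$$
This decreases $\Sigma$, makes $|p_k|_\Sigma=\rho$, and increases $-\ln\det\Sigma$ by $2\ln(s/\rho)$.

For $p_0$ the increase is at most $J+2\ln(3\Gamma/\Delta_0)$. For $p_{k+1}$, by (9), it is at most
$$2\ln\frac{\Delta_k+3\sqrt{6A(\Delta_k-\Delta_{k+1})}}{\Delta_{k+1}}\le2\ln\frac{\Delta_k}{\Delta_{k+1}}+15\sqrt{A\Big(\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\Big)}.$$
Sum these bounds and apply the Cauchy–Schwarz inequality, using $A/\Delta_N<m$. The final matrix satisfies $\Sigma\preceq\Sigma_0$, $|p_k|_\Sigma\le\Delta_k/3$ for all $k$, and
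$$-\ln\det\Sigma\le n\ln\beta+m+J+2\ln(3\Gamma/\varepsilon)+15\sqrt{mN}.$$

Take $u=(\bar x_N,\gamma_N)$ and $S=\operatorname{diag}(\Sigma,\varepsilon^2/16)$. Every cut (3) satisfies $|g_{k+1}|_\Sigma\le v_k+\Delta_k/3$. For an accepted step this holds because $g_{k+1}=p_{k+1}$ and $v_k\ge0$. For a rejected step it follows from (8) and (4). Thus
$$|(g_{k+1},-1/2)|_S\le v_k+\Delta_k/3+\varepsilon/8\le v_k+\Delta_k/2.$$
Likewise $|(g_0,-1/2)|_S\le\Delta_0/2$, and $\sqrt{S^t}<\Delta_N$. By Lemma 1 the pair is admissible at iteration $N$.

For this pair $\beta|\bar x_N|^2\le m$, $\beta\operatorname{tr}\Sigma\le n$ and $\chi(\Delta_N)\le m-\ln\varepsilon$. Subtracting (7) from the resulting bound on $\Phi_N^*$ gives
$$\Phi_N^*-\Phi_0^*\le3m+15\sqrt{mN}+5\ln(\Gamma/\varepsilon)+9.$$
Finally, $\ln(\Gamma/\varepsilon)\le m+2\ln(2m)\le3m$ by the choice of $m$. ∎

**Theorem 1.** *Let $D\subset R\mathbb B$. Run the algorithm with $m=1,2,4,\dots$ until it stops, allowing $2\cdot10^5m$ iterations in each run. For every $H$ such that $f\in\mathcal F(H)$, this procedure returns an $\varepsilon$-solution after at most $C\,N^*(H,R,\varepsilon)$ calls.*

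**Proof.** Suppose $m\ge N^*$ and the test fails at iteration $N$. Lemmas 2 and 3 give $N/24\le27m+15\sqrt{mN}$, so $N<1.4\cdot10^5m$. Hence the first run with $m\ge N^*$ stops. The lengths of the runs are bounded by a geometric progression. ∎

Since $\ln_+s\le s^p$ for $p\ge1$, we have
$$N^*\le\Big\lceil\big(\lambda_1R^2/\varepsilon\big)^{1/2}\Big\rceil,\qquad N^*\le\Big\lceil\big((\operatorname{tr}H^p)^{1/p}R^2/\varepsilon\big)^{p/(2p+1)}\Big\rceil.$$
So one algorithm attains both the fast gradient estimate and the estimate $O(1+(R^2\operatorname{tr}H/\varepsilon)^{1/3})$, with no dependence on the dimension.

For example, consider the auxiliary function $f+\frac\rho2\sum_j(\langle a_j,x\rangle-b_j)_+^2$ of the type used in [3]. It belongs to $\mathcal F(H+\rho\sum_ja_ja_j^T)$. These estimates apply to it although its Hessian is in general discontinuous.

## 4. Optimality for every spectrum

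To prove that $N$ calls are necessary, we treat the output of a method making $N-1$ calls as its $N$-th call. We then show that none of the $N$ points is an $\varepsilon$-solution.

**Theorem 2.** *Let $D=R\mathbb B$. A deterministic method that finds an $\varepsilon$-solution for every $f\in\mathcal F(H)$ needs at least $\lfloor(N^*(H,R,\varepsilon)-1)/36\rfloor$ calls in the worst case, even if it knows $H$.*

**Proof.** We may take $R=1$ and $H$ diagonal. Put $m=N^*-1$ and $N=\lfloor m/36\rfloor$, and assume $N\ge1$. Pass to the variables $\xi_i=\sqrt{\lambda_i}\,x_i$, omitting zero eigenvalues. We construct a function $\varphi\in\mathcal F(I)$ of $\xi$.

For $l=0,1,\dots$ put
$$r_l=12\sqrt{N\varepsilon}\cdot64^l,\qquad a_l=\frac{r_0}{48N}\,32^l,\qquad w_l=\frac{a_lr_l}{8N}.$$
Since $\sum_i\ln_+(\lambda_i/(\varepsilon m^2))>m$, at least $m/\ln4096\ge N$ pairs $(i,l)$ satisfy $4096^l\varepsilon m^2\le\lambda_i$. Choose $N$ of them. Let $I_l$ be the set of indices chosen with level $l$, and let $\bar l$ be the highest level used. Then
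$$3r_l\le\sqrt{\lambda_i/N}\quad\text{for }i\in I_l. \tag{10}$$

We treat the levels in the order $\bar l,\dots,0$, starting from the center $c_{\bar l}=0$. On entering level $l$, introduce the affine pieces
$$a_l\big(\pm(\xi-c_l)_i-3r_l\big)\quad\text{for all }i.$$
The level lasts for $|I_l|$ calls. At its $j$-th call $\hat\xi$, choose an index $i_j\in I_l$, not yet used on this level, that maximizes $|(\hat\xi-c_l)_i|$. Choose a sign $\sigma_j$ with $\sigma_j(\hat\xi-c_l)_{i_j}\ge0$, and introduce the piece
$$a_l\Big(\sigma_j(\xi-c_l)_{i_j}+r_l-\frac{(j-1)r_l}{2N}\Big). \tag{11}$$
At the end of the level put $c_{l-1}=c_l-2r_l\sum_j\sigma_je_{i_j}$.

Let $h_\alpha$ run over all pieces, and let $w_\alpha$ be the weight $w_l$ of the level of $h_\alpha$. Define
$$\varphi(\xi)=\max\Big\{\sum_\alpha\big(\pi_\alpha h_\alpha(\xi)-\tfrac12w_\alpha\pi_\alpha^2\big):\ \pi\ge0,\ \sum_\alpha\pi_\alpha=1\Big\}.$$
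Each coordinate occurs in at most three pieces of a level, and $3\sum_la_l^2/w_l\le1$. So $\varphi\in\mathcal F(I)$ by (2).

Each call is answered by the same formula restricted to the pieces introduced so far. We check that these answers agree with $\varphi$. If $h_\alpha(\hat\xi)<h_{\alpha'}(\hat\xi)-w_{\alpha'}$, then the maximizer has $\pi_\alpha=0$, since otherwise moving weight from $\alpha$ to $\alpha'$ would increase the objective.

At a call of level $l$, the current piece (11) exceeds all later pieces of that level by at least $4w_l$. Put $\tau=\|\hat\xi-c_l\|_\infty/r_l$. Every piece of a lower level is at most $a_lr_l(\tau+4)/32$ at $\hat\xi$. Some already introduced piece of level $l$ is at least
$$a_lr_l\max\{1/2,\tau-3\}\ge a_lr_l(\tau+4)/15.$$
The difference exceeds $a_lr_l/8\ge w_l$. Thus all later pieces have zero weight, and the answers are correct.

At every call, $\varphi\ge a_lr_l/2-w_l/2\ge\frac7{16}a_0r_0>\varepsilon$, because $a_0r_0=3\varepsilon$. On the other hand, $\|c_{-1}-c_{l-1}\|_\infty\le r_l$ for each $l$. Hence all pieces are nonpositive at $c_{-1}$, and $\varphi(c_{-1})\le0$.

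The point $x$ corresponding to $c_{-1}$ has at most $N$ nonzero coordinates. By (10), each has modulus at most $N^{-1/2}$. So this point belongs to $D$, and no call is an $\varepsilon$-solution. ∎

## 5. The complexity when no metric is given

Define the affine invariant
$$\kappa(f,D)=\inf\Big\{\max_{x,y\in D}\langle H(x-y),x-y\rangle:\ f\in\mathcal F(H)\Big\}.$$
It is the infimum of $L\,\mathrm{diam}^2D$ over all Euclidean norms. Let $Q_n(K)$ be the least $N$ with the following property: for every convex compact $D\subset\mathbb R^n$, some deterministic method finds an $\varepsilon$-solution in $N$ calls whenever $\kappa(f,D)\le K\varepsilon$. The method may depend on $D$, $K$ and $\varepsilon$ in any way. By scaling we take $\varepsilon=1$.

For the lower bound we need a set $D$ whose shape does not reveal the good metric. We build it from a randomly labelled tree, in the spirit of tree codes [17]. For $y\in\mathbb R^N$ write
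$$\partial y=(y_1,\ y_2-y_1,\ \dots,\ y_N-y_{N-1}),$$
so that $\|\partial\|\le2$. Let $\mathbf 1$ be the vector of ones.

**Lemma 4.** *Let $N=bT$ with positive integers $b,T$. Suppose that $\eta=\sqrt{(N+T\ln n)/n}$ is smaller than a suitable absolute constant. There are a convex compact set $D\subset\mathbb R^n$ and a rule producing a vector $g_k$ from arbitrary points $x_1,\dots,x_k$, $k\le N$, such that $G=(g_1,\dots,g_N)$ always has the following properties.*

(a) *$|\langle g_j,x_k\rangle|\le\langle g_k,x_k\rangle$ for $j\ge k$. If $b=1$, all these products vanish.*

(b) *$G^Tx^*=-\mathbf 1$ for some $x^*\in D$.*

(c) *$|\partial G^Tx|^2\le C(b+\eta^2N)$ for all $x\in D$.*

**Proof.** The assumption implies that $n$ is large and $2N\le n$. Put $q=n^4$. Consider sequences of pairs $(a,\sigma)\in\{1,\dots,q\}\times\{\pm1\}^b$. A sequence of length less than $T$ is a *node*, and a sequence of length $T$ is a *leaf*.

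For each node $\nu$ and each $a$, draw an independent $n\times b$ block $U_{\nu,a}$ with independent Gaussian entries of mean $0$ and variance $1/n$. A leaf $\omega=((a_t,\sigma_t))_{t\le T}$ determines the blocks $U_t=U_{\nu_{t-1},a_t}$, where $\nu_{t-1}$ is its prefix of length $t-1$. Put
$$p_\omega=\sum_tU_t\sigma_t.$$

*Choice of the blocks.* We require two properties.

First, for two leaves, possibly equal, let $Z$ consist of all distinct blocks on their paths. It has at most $2N$ columns. Its singular values differ from $1$ by at most $(\sqrt{2N}+s)/\sqrt n$, except with probability $2e^{-s^2/2}$ [18]. There are at most $e^{8n\eta^2}$ pairs of leaves. Taking $s=5\eta\sqrt n$, we get with probability greater than $3/4$
$$\|Z^TZ-I\|\le C\eta\quad\text{for all pairs of leaves}. \tag{12}$$

Second, let $\mathcal O$ be a $1/n$-net, in the operator norm, of the $n\times N$ matrices of norm at most $1$. Let $\Xi$ be a $1/2$-net of the unit sphere of $\mathbb R^N$. We take the nets inside these sets, with $|\mathcal O|\le(3n)^{nN}$ and $|\Xi|\le5^N$. For blocks $U_1,\dots,U_t$ along a path and $O_1,\dots,O_t\in\mathcal O$, put
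$$\Psi_t=\sum_{\xi\in\Xi}\exp\Big(\frac n4\sum_{i\le t}|U_i^TO_i\xi|^2\Big).$$
We require that, for every node of length $t-1$ and all $O_1,\dots,O_t$, some choice of $a_t$ gives
$$\Psi_t\le2^{1+b/2}\Psi_{t-1}. \tag{13}$$

For $|u|\le1$ we have $\mathbb E\exp(n|U^Tu|^2/4)\le2^{b/2}$. Condition on the earlier blocks. By Markov's inequality, the $q$ choices of $a_t$ fail independently, each with probability at most $1/2$. The number of cases is $\exp(O(n^3\ln n))$, which is less than $2^q/4$ for large $n$. So there are blocks with both properties. Fix them.

*The rule.* Split the points $x_k$ into $T$ consecutive groups of size $b$. When the first point of group $t$ arrives, apply the Gram–Schmidt process to all points received so far, using a zero column for each dependent point. Pad the result with zero columns to an $n\times N$ matrix $V_t$. Then $P_t=V_tV_t^T$ is the orthogonal projection onto the span of these points. Round $V_t$ to $O_t\in\mathcal O$ and choose $a_t$ satisfying (13).

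For each point $x_k$ of the group, choose an unused column of $(I-P_t)U_t$ whose product with $x_k$ has the largest modulus. Let $g_k$ be this column, with a sign that makes the product nonnegative. At the end of the group, the signs assigned to the columns form $\sigma_t$. This rule gives (a) and determines a leaf $\omega$.

Let $W$ be the matrix of the same signed columns, in the same order, without the projections. Then $W\mathbf 1=p_\omega$. For a unit vector $x$ put $\xi=V_T^Tx$. Then $|\xi|\le1$ and $P_tx=V_t\xi$ for all $t$. By (13), $\ln\Psi_T\le3N$, and by (12), $\|U_t\|\le2$. Hence
$$\|G-W\|\le\max_{|\xi|\le1}\Big(\sum_t|U_t^TV_t\xi|^2\Big)^{1/2}\le2\sqrt{\frac{4\ln\Psi_T}n}+\frac{2\sqrt T}n\le C\eta. \tag{14}$$

*The set.* By (12) and (14),
$$\|G^TG-I\|\le1/2,\qquad|G^Tp_\omega-\mathbf 1|\le C\eta\sqrt N.$$
So the equation $G^Tx=\mathbf 1$ has a solution within a distance $\rho=C\eta\sqrt N$ of $p_\omega$, where $\rho$ does not depend on the points $x_k$. Define
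$$D=\operatorname{conv}\{\pm p_{\omega'}:\ \omega'\text{ is a leaf}\}+\rho\mathbb B.$$
Property (b) follows.

Suppose a leaf $\omega'$ shares exactly $s$ initial pairs with $\omega$. The first $s$ signed blocks of the two leaves coincide. Block $s+1$ may be common with different signs, and all later blocks are distinct. Let $y$ consist of $sb$ ones followed by zeros. By (12),
$$|p_{\omega'}|\le2\sqrt N,\qquad|W^Tp_{\omega'}-y|\le\sqrt b+C\eta\sqrt N.$$
By (14), for $x\in p_{\omega'}+\rho\mathbb B$ we get $|G^Tx-y|\le\sqrt b+C\eta\sqrt N$. Since $|\partial y|\le\sqrt2$, property (c) follows by symmetry and convexity. ∎

**Theorem 3.** *For $n\ge3$ and $K\ge1$ put*
$$\psi_n(K)=\begin{cases}K,&K\le\sqrt n,\\(nK)^{1/3},&\sqrt n\le K\le n^2,\\n\ln(eK/n^2),&K\ge n^2.\end{cases}$$

(i) *$Q_n(K)\le C\psi_n(K)$.*

(ii) *$1+Q_n(K)\ge c\,\psi_n(K)$ if $K\le\sqrt{n/\ln n}$ or $K\ge\sqrt{n\ln^3n}$.*

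(iii) *$1+Q_n(K)\ge c\min\{K,(nK/\ln n)^{1/3}\}$ for all $K\le n^2$, even if only convex quadratic objectives are allowed.*

**Proof.** (i) For $N\ge1$, the Frank–Wolfe method has error at most $2L\,\mathrm{diam}^2D/(N+2)$ after $N$ steps, in every norm [10, Theorem 1]. Hence $Q_n(K)\le CK$.

For the other ranges, restrict the problem to the affine hull of $D$. This can only lower $n$, and the bounds below are monotone in $n$. Choose coordinates in which $0\in D$ and the ellipsoid of least volume containing $D-D$ is $\mathbb B$. Then $D\subset\mathbb B$. By John's theorem [19],
$$I=\sum_j\alpha_ju_ju_j^T,\qquad u_j\in D-D,\quad\alpha_j>0,\quad\sum_j\alpha_j=n.$$
If $\kappa(f,D)\le K$, it follows that $f\in\mathcal F(H)$ for some $H$ with $\operatorname{tr}H\le2nK$. By concavity,
$$\sum_i\ln_+(\lambda_i/m^2)\le n\ln(1+2K/m^2).$$
The right side is at most $m$ if $m\ge(2nK)^{1/3}$. It is also at most $m$ if $K\ge n^2$ and $m\ge n\ln(3K/n^2)$. Theorem 1 now gives (i).

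(iii) Apply Lemma 4 with $b=1$ to the calls $x_k$ of a method, and put
$$f(x)=2N\,|\partial(G^Tx+\mathbf 1)|^2.$$
By (a), the vector $\partial(G^Tx_k+\mathbf 1)$ is supported on the first $k$ coordinates, and its coordinates sum to $1$. So $f(x_k)$ and $f'(x_k)$ are determined by $g_1,\dots,g_k$, and each call can be answered when it is made. Also $f(x_k)\ge2N/k>1$, while $f^*=0$ by (b).

Since $f\in\mathcal F(4NG\partial^T\partial G^T)$, property (c) gives
$$\kappa(f,D)\le C\Big(Nb+\frac{N^3}n\Big(1+\frac{\ln n}b\Big)\Big). \tag{15}$$
If $K\le n^2/\ln^2n$, take $N=\lfloor c\min\{K,(nK/\ln n)^{1/3}\}\rfloor$ with a small $c$. If $N=0$ the claim is trivial. Otherwise Lemma 4 applies and $\kappa(f,D)\le K$, so $N$ calls are necessary.

If $n^2/\ln^2n<K\le n^2$, use the classical construction [5] in place of Lemma 4. Put $N=\lfloor\sqrt K/8\rfloor$ and $D=\sqrt N\,\mathbb B$. Let $g_k$ be a unit vector orthogonal to $x_1,\dots,x_k,g_1,\dots,g_{k-1}$. Properties (a) and (b) hold, and the same $f$ has $\kappa(f,D)\le64N^2\le K$. In this range $\sqrt K\ge(nK/\ln n)^{1/3}$, which proves (iii).

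(ii) The range $K\le\sqrt{n/\ln n}$ follows from (iii).

Let $\sqrt{n\ln^3n}\le K\le n^2$. For bounded $n$ there is nothing to prove. Put $b=\lceil\ln n\rceil$, and let $N$ be the largest multiple of $b$ not exceeding $c(nK)^{1/3}$. Apply Lemma 4 and put
$$f(x)=\max\Big\{2\langle\pi,\partial G^Tx\rangle-\frac{|\pi|^2}N:\ 1=\pi_1\ge\pi_2\ge\dots\ge\pi_N\ge0\Big\}.$$
By (2), $f\in\mathcal F(2NG\partial^T\partial G^T)$. So (15) holds again, and $\kappa(f,D)\le K$ for small $c$.

Put $y=G^Tx_k$ and $\pi_{N+1}=0$. By (a),
$$\sum_{j>k}\pi_j(y_j-y_{j-1})=\sum_{j>k}(\pi_j-\pi_{j+1})(y_j-y_k)\le0.$$
Therefore the maximizer at $x_k$ vanishes after coordinate $k$, and the answer to this call is determined by $g_1,\dots,g_k$. Taking $\pi$ equal to $k$ ones followed by zeros gives $f(x_k)\ge2y_k-k/N\ge-1$. By (b), $f^*<-2$. So $N$ calls are necessary.

Finally, let $K\ge n^2$. Apply Theorem 2 with $D=\mathbb B$ and $H=KI/4$. The number $s=N^*/n$ satisfies $1\le K/n^2\le4s^2e^s$. Hence $s\ge0.4$ and $\ln(eK/n^2)\le5s$. This gives $N^*\ge\psi_n(K)/5$ and completes the proof. ∎

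In the last case the lower bound holds for a known metric. So for $K\ge n^2$, knowing the best metric changes the worst-case order of complexity by only a constant factor. For $K\le\sqrt{n/\ln n}$, it reduces the order from $K$ to $\sqrt K$.

In the interval $\sqrt{n/\ln n}<K<\sqrt{n\ln^3n}$, parts (i) and (iii) leave a factor $O(\ln^{1/3}n)$, which we have not removed. The lower bounds are proved for deterministic methods only. The constants are not optimized, and the arithmetic cost of step 2 is not estimated.
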